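# On the dimension of sets with polynomial volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set $S\subset\mathbb R^d$ has polynomial volume if the Lebesgue measure of its $r$-neighbourhood is a polynomial in $r$ near zero. This assumption, used in dimension estimation, forces the Minkowski dimension of $S$ to be an integer $m$. We ask whether $m$ must also be the Hausdorff dimension. For $5\le m\le d-1$ we show that the Hausdorff dimension can take any value in $[0,m]$, whatever the polynomial. In particular, every smooth compact submanifold of such a dimension $m$ has, for small $r$, exactly the same volume function as some countable compact set. We also prove, for $d\ge6$, that a compact set can be given polynomial volume by adding countably many points if and only if its upper outer Minkowski content is finite. Both results follow from a theorem that prescribes the volume function of a countable set near zero.

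## 1. Introduction

Let $S\subset\mathbb R^d$ be compact, and let $V_S(r)$ be the Lebesgue measure of the set of points within distance $r$ of $S$. Cholaquidis, Cuevas and Pateiro-López (2024) study the estimation of several notions of dimension, regarded as tractable substitutes for the Hausdorff dimension $\dim_H(S)$. Their most explicit results on the Minkowski dimension $\dim(S)$ assume that, for some $R>0$,
$$V_S(r)=\theta_{d-m}r^{d-m}+\dots+\theta_dr^d\quad\text{on }[0,R],\qquad\theta_{d-m}>0.\tag{1}$$
As they observe, $\dim(S)$ is then the integer $m$.

It is natural to ask whether (1) makes the substitute exact, that is, whether it implies $\dim_H(S)=m$. This is trivially so when $m=0$ or $m=d$. Moreover, the usual sets on which the two dimensions differ, such as $\{0,1,1/2,1/3,\dots\}$, violate (1), because every first contact between two growing balls leaves a singularity in $V_S$.

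We show that all these singularities can cancel. For $5\le m\le d-1$, every polynomial of the form (1) is compatible with every value of $\dim_H(S)$ in $[0,m]$, and $S$ can even be countable. We do not settle the cases $1\le m\le4$.

*On sets with polynomial volume and the inverse problem for the volume function*

Property (1) holds for smooth compact submanifolds (Weyl, 1939) and for compact sets of positive reach (Federer, 1959). Its statistical use is developed in Berrendero et al. (2014) and in Cholaquidis, Cuevas and Moreno (2024). The former paper asks for a description of the sets that satisfy it without having positive reach. The closest earlier work falls into three groups.

- *Sets of zero reach.* Heveling, Hug and Last (2004) prove that a planar compact set whose volume function is a polynomial for all radii is convex, and give non-convex examples for $d\ge3$. Cholaquidis (2026) proves (1) for a class of sets with isolated conical singularities.
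- *Inverse problems.* Cholaquidis (2026) also determines the volume functions, near zero, of simply connected planar domains with piecewise $C^{1,1}$ boundary and no cusps. Rataj and Winter (2025) study the possible sets of non-differentiability points of $V_S$.
- *Countable sets.* For subsets of the line, the asymptotic behaviour of $V_S$ is governed by the sequence of gaps (Lapidus and Pomerance, 1993). This gives countable sets with a prescribed leading term, but no exact identity such as (1).

We know of no earlier example of a set satisfying (1) with $\dim_H(S)<m$.

The construction uses some familiar devices: Whitney-type meshes, equidistribution, and the correction of errors at increasing frequencies, as in Nash (1954). It also uses an average over dilations, reminiscent of the averaged Minkowski content of self-similar sets (Gatzouras, 2000). The main new ingredient is a countable configuration in which moving one point changes the volume function only on a short interval of radii.

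Section 2 contains notation and preliminary estimates. The configuration just mentioned is built in Section 3. The main theorems, and their consequences for dimension estimators, are in Section 4. Section 5 gives some conclusions, and two auxiliary lemmas are proved in Section 6.

## 2. Some geometric and analytic background

*Basic notation*

We write $\mu$ for Lebesgue measure, $B(x,r)$ for the closed ball and $B(S,r)=\{x:\operatorname{dist}(x,S)\le r\}$, so that $V_S(r)=\mu(B(S,r))$. The canonical basis vectors are $\mathbf e_1,\mathbf e_2,\dots$, and $C,c$ denote positive constants that may change from line to line. If the distance functions of two closed sets $A,A'$ agree outside a bounded set, we put
$$W(A',A)(r)=\int\big(\mathbb I_{B(A',r)}-\mathbb I_{B(A,r)}\big)\,d\mu .$$
In Sections 2 and 3 we assume $d\ge6$.

*Hölder norms and profiles*

Let $C^\sigma$ be the Hölder space of order $\sigma$, understood as $W^{\sigma,\infty}$ when $\sigma$ is an integer. For $0<\sigma<1$, let $[\,\cdot\,]_\sigma$ be the Hölder seminorm. We will use the interpolation inequality
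$$\|f\|_{C^\sigma}\le C\|f\|_\infty^{1-\sigma/\sigma'}\|f\|_{C^{\sigma'}}^{\sigma/\sigma'},\qquad 0<\sigma<\sigma'.\tag{2}$$
Throughout, $\alpha=13/4$. The size of a function at scale $r$ is measured by
$$|f|_{\sigma,r}=\|f(r\,\cdot)\|_{C^\sigma[1,2]}.$$

A function $f$ on $(0,\infty)$ is *tame* if $f'''$ has modulus of continuity $o(t^{1/4})$ on every compact interval. Functions that are locally $C^\sigma$ with $\sigma>\alpha$ are tame, and so are local $C^\alpha$ limits of tame functions. If $f$ is tame, then $\lambda\mapsto f(\cdot/\lambda)$ is continuous in the $C^\alpha$ norm of every compact interval. Indeed, tameness controls the Hölder quotients over short distances, and uniform convergence controls the others.

A *profile* is a tame function $\phi$ that vanishes for large $r$ and satisfies $|\phi|_{\alpha,r}=O(r^{11/10})$ as $r\to0$. We call $f$ *asymptotically periodic* if $|f-G|_{\alpha,r}\to0$ as $r\to0$, for some tame $G$ with $G(2r)=G(r)$.

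**Lemma 1.** *Let $\phi$ be a profile, let $0<\beta\le1$ and let $(c_i)$ be bounded. Put $f(r)=r^{-\beta}\sum_{i\ge1}c_i2^{-i\beta}\phi(2^ir)$. Then*
$$\limsup_{r\to0}|f|_{\alpha,r}\le C\limsup_{i\to\infty}|c_i|.$$
*If $(c_i)$ converges, $f$ is asymptotically periodic.*

*Proof.* With $\tilde\phi(r)=r^{-\beta}\phi(r)$ we have $f(r)=\sum_{i\ge1}c_i\tilde\phi(2^ir)$. The sum $\sum_{i\in\mathbb Z}|\tilde\phi|_{\alpha,2^ir}$ is bounded in $r$. For fixed $i_0$, its part over $i\le i_0$ tends to zero with $r$. Both claims follow, with $G(r)=(\lim c_i)\sum_{i\in\mathbb Z}\tilde\phi(2^ir)$. ∎

*Finite sets and dyadic meshes*

Let $E\subset\mathbb R^d$ have $N$ points, and let $Q$ be a product of $d$ intervals, bounded or not. Splitting $Q$ along the Voronoi cells of $E$ and applying Lemma 8 in Section 6, we get
$$\big|\mu(Q\cap B(E,\cdot))\big|_{7/2,r}\le CN^5r^d,\qquad r>0.\tag{3}$$

Given non-empty compact sets $K_0\supset K_1\supset\cdots$ in $\mathbb R^q$, define
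$$E_i=2^{-i}\mathbb Z^q\cap B(K_i,3\sqrt q\,2^{-i}),\qquad M_i=E_0\cup\dots\cup E_i,\qquad D_i=\operatorname{dist}(\cdot,M_i)^2 .$$
The *mesh* of $(K_i)$ is the compact set $M=\bigcup_iM_i\cup\bigcap_iK_i$. It is the Hausdorff limit of the $M_i$.

A *cell* of level $i\ge1$ is a cube $2^{-i}(z+[0,2]^q)$ with $z\in2\mathbb Z^q$. It is *active* if $D_i\ne D_{i-1}$ somewhere on it. Its *type* is the pair of functions
$$\big(D(y),D'(y)\big)=4^i\big(D_{i-1},D_i\big)\big(2^{-i}(z+y)\big),\qquad y\in[0,2]^q .$$

**Lemma 2.** *(a) Active cells of level $i$ lie in $B(K_i,6\sqrt q\,2^{-i})$. Their types belong to a finite list depending only on $q$.*

*(b) Every cell of level $i$ that meets $K_i$ has the type $\tau_0=(\operatorname{dist}(\cdot,2\mathbb Z^q)^2,\operatorname{dist}(\cdot,\mathbb Z^q)^2)$.*

*Proof.* (a) Put $b=\sqrt q\,2^{-i}$. Every point is within $b$ of $2^{1-i}\mathbb Z^q$, so every point of $B(K_i,5b)$ is within $b$ of $E_{i-1}$.

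Suppose $D_i(x)<D_{i-1}(x)$, and let $p\in E_i$ be a nearest point to $x$ in $M_i$. If $\|x-p\|>b$, take $x'$ on the segment from $p$ to $x$ with $b<\|x'-p\|\le2b$. Then $p$ is also nearest to $x'$, while $x'\in B(K_i,5b)$, a contradiction. Hence $x\in B(K_i,4b)$.

Cells have diameter $2b$. So an active cell lies in $B(K_i,6b)$, and both distances are at most $3b$ on it. Its type is therefore determined by which of a bounded number of nearby lattice points belong to $M_{i-1}$ and to $M_i$.

(b) The vertices of such a cell belong to $E_{i-1}$, and its points in $2^{-i}\mathbb Z^q$ belong to $E_i$. Since $M_l\subset2^{-l}\mathbb Z^q$ for all $l$, the claim follows. ∎

**Lemma 3.** *Let $q=d$.*

*(a) If $K_i=K$ for all $i$, then*
$$\limsup_{r\to0}\frac{|V_M-\mu(K)|_{\alpha,r}}r\le C\limsup_{r\to0}\frac{V_K(r)-\mu(K)}r .$$

*(b) If $K_i=[0,2^{-i\beta/d}]^d$ with $0<\beta\le1$, then $M$ is countable and $r^{-\beta}V_M(r)$ is asymptotically periodic.*

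*Proof.* For a type $\tau=(D,D')$, let $\phi_\tau(r)=2^{-d}\mu\{D'\le r^2<D\}$. By (3), this is a profile. Let $m_{i,\tau}$ be the total volume of the active cells of level $i$ and type $\tau$. Telescoping gives
$$V_M(r)=V_{M_0}(r)+\sum_\tau\sum_{i\ge1}m_{i,\tau}\,\phi_\tau(2^ir),\qquad r>0 .$$
Near zero, $V_{M_0}(r)$ is a multiple of $r^d$. By Lemma 2,
$$m_{i,\tau}=\mu(K_i)\mathbb I_{\{\tau=\tau_0\}}+O(b_i),\qquad b_i=\mu\big(B(K_i,6\sqrt d\,2^{-i})\setminus K_i\big).$$

In case (b), $\mu(K_i)=2^{-i\beta}$ and $b_i=o(2^{-i\beta})$, so Lemma 1 applies. In case (a), the sum $\sum_{i\ge1}\phi_{\tau_0}(2^ir)$ telescopes to $1-\mu(B(0,r))$ for $r\le1/2$. We apply Lemma 1, with $\beta=1$, to the remaining terms. ∎

## 3. A countable set with adjustable volume function

We will modify the lattice $\mathbb Z^d$ inside $B(0,3)$. Such a modification has only a local effect. Put $R_1=3+\sqrt d$, and let $A$ be a closed set that contains the origin and agrees with $\mathbb Z^d$ in $B(0,2R_1)\setminus B(0,3)$. Then:

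**(L)** *Points outside $B(0,R_1)$ have no nearest point of $A$ in $B(0,3)$. Points of $B(0,R_1)$ are within $R_1$ of $A$, so their nearest points lie in $B(0,2R_1)$.*

For the first claim, such a nearest point would also be nearest to some point of the sphere $\|x\|=R_1$. But that sphere is within $\sqrt d/2$ of $A$ and at distance $\sqrt d$ from $B(0,3)$.

This section is devoted to the following result.

**Proposition 1.** *There are a profile $\gamma$ and numbers $\rho\in(0,1/10]$, $\varepsilon_0>0$ with the following property. For every function $g$ supported in $I=[1-\rho,1+\rho]$ with $\|g\|_{C^\alpha}\le\varepsilon_0$, there is a countable closed set $\Gamma$, containing the origin and equal to $\mathbb Z^d$ outside $B(0,3)$, such that*
$$W(\Gamma,\mathbb Z^d)=\gamma+g\quad\text{on }(0,\infty).$$

The set $\Gamma$ will contain a sequence of shrinking flat patches of lattice, each slightly tilted with respect to two mirror hyperplanes. A missing lattice point affects the volume only until the normal line through it reaches the mirrors. Moving this vacancy changes the radius at which one of the two mirrors is reached.

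### 3.1 The construction

In this section $n=d-1\ge5$, and $M_i\subset\mathbb R^n$ are the finite sets associated with the constant sequence $K_i=[-1,1]^n$. These sets and all their active cells lie in the ball $\mathcal B=B(0,4\sqrt n)$.

Deleting the origin from $\mathbb Z^n$ changes the squared distance only on $[-1/2,1/2]^n$. There it goes from $D(y)=\|y\|^2$ to
$$D'(y)=\|y\|^2+\chi(y),\qquad\chi(y)=1-2\|y\|_\infty .$$
We add this *vacancy type* to the list in Lemma 2. The cube $Q$ on which a type is defined splits into finitely many convex polytopes on which $D$ and $D'$ are polynomials.

**Two directions.** Fix orthonormal vectors $v,w\in\mathbb R^n$ such that:

- $w_1=0$ and $v_1\neq0$;
- $v_2,v_3$ are linearly independent over $\mathbb Q$, and so are $w_2,w_3$;
- neither $v$ nor $w$ is orthogonal to a face of dimension at least 2 of any of the above polytopes.

A generic unit vector $w\in\mathbf e_1^\perp$, followed by a generic unit vector $v\in w^\perp$, will do. Each choice only has to avoid countably many proper subspaces.

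**The scales.** Integers $\kappa\ge4(d+1)$ and $j_0$ will be fixed, in this order, in Section 3.4. For $j\ge j_0$ put
$$\delta=\frac1{400\sqrt n},\qquad N_j=2^{\kappa j},\qquad h_j=\frac\delta{N_j},\qquad\ell_j=h_j^{1/(4(d+1))}.$$
Then $\ell_{j+1}\le\ell_j/2$. We always take $j_0$ large, and in particular $\ell_j\le1/10$.

**The hyperplanes.** Let $\nu_j=(-\ell_j,\ell_j,0,\dots,0,(1-2\ell_j^2)^{1/2})\in\mathbb R^d$, and let
$$v^j=\frac{(1-2\ell_j^2)^{1/2}v+\ell_j^2w}{(1-\ell_j^2)^{1/2}},\qquad w^j=(1-\ell_j^2)^{1/2}w .$$
Note that $v^j\to v$, $w^j\to w$ and $w^j_1=0$. The vectors $v^j,w^j$ have squared norms $1-\ell_j^2$ and inner product $\ell_j^2$, as do the projections of $\mathbf e_1,\mathbf e_2$ onto $\nu_j^\perp$. Hence there is a linear isometry $O_j:\mathbb R^n\to\nu_j^\perp$ such that the first two coordinates of $O_jy$ are $\langle v^j,y\rangle$ and $\langle w^j,y\rangle$. Define
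$$\iota_j(y)=\ell_j(\mathbf e_1+\mathbf e_2+\delta O_jy)\in\nu_j^\perp .$$
The disc $\iota_j(\mathcal B)$ has radius $\ell_j/100$ and lies in the quadrant $\Omega=\{x:x_1\ge0,\ x_2\ge0\}$. Moreover,
$$\iota_j(y)+t\nu_j\in\Omega\iff-\big(1+\delta\langle w^j,y\rangle\big)\le t\le1+\delta\langle v^j,y\rangle.\tag{4}$$

**The patches.** The initial vacancies of patch $j$ are the points $z\in4\mathbb Z^n$ with $\|z\|_\infty\le N_j/2$. Each may stay in place or be *moved* to $z+\mathbf e_1$ or $z-\mathbf e_1$. Distinct vacancies remain at sup-distance at least 2. If $Z_j$ is the resulting set of vacancies, put $A_j=M_{\kappa j}\setminus N_j^{-1}Z_j$.

Let $\Gamma$ consist of $\mathbb Z^d\setminus B(0,3)$, the origin, and the images of all the sets $\iota_j(A_j)$ under the four maps $x\mapsto(\pm x_1,\pm x_2,x_3,\dots,x_d)$. It is countable and closed. We write $\Gamma_0$ for this set when no vacancy is moved, and $\Gamma_*$ for the set obtained with $M_0$ in place of every $A_j$.

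### 3.2 An exact decomposition of the volume

The *blocks* of patch $j$ are the active cells of levels $1,\dots,\kappa j$, together with the cubes $N_j^{-1}(z+[-1/2,1/2]^n)$ for $z\in Z_j$. The latter have level $\kappa j$ and the vacancy type. Thus every block has the form $2^{-i}(z+Q)$ and carries a type $(D,D')$ on $Q$.

Given a block and a direction $u\in\{v^j,w^j\}$, put
$$h=\delta2^{-i},\qquad\eta=\ell_jh,\qquad a_z=1+h\langle u,z\rangle,\qquad a(y)=a_z+h\langle u,y\rangle .$$
We have $|a-1|\le1/100$ on $Q$. The associated *elementary term* is
$$T_z(r)=4\eta^n\int_Q\Big(\min\big\{a,(r^2-\eta^2D')_+^{1/2}\big\}-\min\big\{a,(r^2-\eta^2D)_+^{1/2}\big\}\Big)dy .$$

**Lemma 4.** *Let $B_j$ be the sum of the elementary terms of patch $j$, over all blocks and both directions. Then $W(\Gamma,\Gamma_*)=\sum_{j\ge j_0}B_j$.*

*Proof.* By symmetry we may work in $\Omega$ and multiply by 4. Distances from points of $\Omega$ are attained at points of $\Omega$. Consider the prisms
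$$\Pi_j=\{X=x+t\nu_j\in\Omega:\ x\in\iota_j(\mathcal B)\}.$$
We claim that $X\in\Pi_j$ is closer to every point of the $j$-th disc than to the other discs, the origin and $\mathbb Z^d\setminus B(0,3)$.

By (4), $|t|\le1.01$. Points $p$ of the $j$-th disc satisfy $\|X-p\|^2\le t^2+\ell_j^2/2500$. Now let $p$ belong to the $i$-th disc, $i\neq j$, and put $\ell=\max(\ell_i,\ell_j)$. Then $\|x-p\|\ge\ell/2$ and
$$|\langle p,\nu_j\rangle|=|\langle p-\ell_i(\mathbf e_1+\mathbf e_2),\nu_j-\nu_i\rangle|\le\ell^2/50 .$$
Consequently
$$\|X-p\|^2=t^2+\|x-p\|^2-2t\langle p,\nu_j\rangle\ge t^2+\ell^2/5 .$$
Finally, $\|X\|^2\ge t^2+\ell_j^2$ and $\|X\|<1.1$. This proves the claim.

It follows that the prisms are disjoint and that
$$\mu\big(\Pi_j\cap B(\Gamma,r)\big)=(\delta\ell_j)^n\sum_{u\in\{v^j,w^j\}}\int_{\mathcal B}\min\Big\{1+\delta\langle u,y\rangle,\big(r^2-\delta^2\ell_j^2\operatorname{dist}(y,A_j)^2\big)_+^{1/2}\Big\}dy .$$
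The same formula holds for $\Gamma_*$, with $M_0$ in place of $A_j$. On the rest of $\Omega$ the distances to $\Gamma$ and $\Gamma_*$ agree, because $\operatorname{dist}(y,A_j)=\operatorname{dist}(y,M_0)$ for $y\notin\mathcal B$. To finish, telescope along $M_0,M_1,\dots,M_{\kappa j},A_j$ and rescale each block. ∎

**Lemma 5.** *If $j_0$ is large, the following hold uniformly over all elementary terms.*

*(a) $T_z(r)=0$ for $r\ge\max_Qa+h$. For $r\le\min_Qa$ we have $T_z(r)=\eta^d\vartheta(r/\eta)$, where $\vartheta$ depends only on the type and $|\vartheta|_{7/2,r}\le Cr^{11/10}$ for all $r>0$.*

*(b) For $r\in[1/4,2]$,*
$$T_z(r)=\eta^{d+1}F_z\big(r,(r-a_z)/h\big),$$
*where $F_z$ is bounded in $C^4([1/4,2]\times\mathbb R)$ and $\partial_tF_z(r,t)=0$ for $|t|\ge C$.*

*(c) Let $\bar u\in\{v,w\}$ be the limit of $u$ as $j\to\infty$, and put*
$$H(t)=\int_Q(D-D')\,\mathbb I_{\{\langle\bar u,y\rangle>t\}}\,dy .$$
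*Then $H\in C^4$, and $F_z(r,t)-2H(t)/r\to0$ in $C^3$ as $j\to\infty$.*

*Proof.* (a) The first claim holds because $\eta^2\max(D,D')\le h$ when $\ell_j$ is small. The second holds with
$$\vartheta(r)=4\int_Q\big((r^2-D')_+^{1/2}-(r^2-D)_+^{1/2}\big)dy .$$
This is twice the difference of two volumes covered by (3), taken over $Q\times\mathbb R$. So $|\vartheta|_{7/2,r}\le Cr^d$. For large $r$, differentiation under the integral gives $|\vartheta|_{4,r}\le Cr$.

(b), (c) Put $D_s=D+s(D'-D)$ for $0\le s\le1$, and
$$\varphi_s=\frac{(a^2+\eta^2D_s)^{1/2}-a_z}h=\langle u,y\rangle+\frac{\ell_j^2h\,D_s}{a+(a^2+\eta^2D_s)^{1/2}} .$$
Differentiating $\min\{a,(r^2-\eta^2D_s)^{1/2}\}$ in $s$ gives the stated representation, with
$$F_z(r,t)=\int_0^1\!\!\int_Q\frac{2(D-D')}{(r^2-\eta^2D_s)^{1/2}}\,\mathbb I_{\{\varphi_s>t\}}\,dy\,ds .$$
On each polytope of the type, $\varphi_s\to\langle\bar u,\cdot\rangle$ with all derivatives as $j\to\infty$, uniformly in $i,z,s$. Hence $\partial_tF_z=0$ for large $|t|$, and $F_z-2H/r\to0$ uniformly.

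It remains to bound the derivatives. Let $P$ be one of the polytopes, or one of their faces, and write $I_P(f)(t)=\int_Pf\,\mathbb I_{\{\varphi_s>t\}}$ for smooth $f$. If $\dim P\ge2$, the choice of $v,w$ ensures that the tangential field $X=\nabla_P\varphi_s/\|\nabla_P\varphi_s\|^2$ is smooth, with uniform bounds. Apply the divergence theorem to $fX$ times a smooth approximation of the indicator. In the sense of distributions, this gives
$$\partial_tI_P(f)=I_P\big(\operatorname{div}(fX)\big)-\sum_{P'}I_{P'}\big(f\langle X,\mathbf n_{P'}\rangle\big),$$
where $P'$ runs over the facets of $P$ and $\mathbf n_{P'}$ is the outer normal. Since $n-3\ge2$, this identity can be applied four times in succession. Derivatives in $r$ affect only the smooth weight $f$. Thus $F_z$ is bounded in $C^4$. Its uniform limit obeys the same bound, and interpolation gives (c). ∎

### 3.3 Regularity before any vacancy is moved

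**Lemma 6.** *If $j_0$ is large, $\gamma=W(\Gamma_0,\mathbb Z^d)$ is a profile.*

*Proof.* By (L), $\gamma$ vanishes for $r\ge R_1$. By Lemma 4, $\gamma=W(\Gamma_*,\mathbb Z^d)+\sum_jB_j$.

*The first summand.* Build $\Gamma_*$ from $(\mathbb Z^d\setminus B(0,3))\cup\{0\}$ by adding the four copies of $\iota_j(M_0)$, one $j$ at a time. Let $\gamma_j$ be the volume gained at step $j$. By (L) and (3), $|\gamma_j|_{7/2,r}\le Cj^5r^d$.

Each step adds a bounded number of points $p$ with $\|p\|\le2\ell_j$. Since $\mu(B(p,r)\setminus B(0,r))\le C\|p\|r^{d-1}$, we also have $0\le\gamma_j(r)\le C\ell_jr^{d-1}$. Now (2) yields
$$|\gamma_j|_{10/3,r}\le Cj^5\ell_j^{1/21}r^{d-1/21},$$
which is summable in $j$. The initial set is handled directly by (3). So $W(\Gamma_*,\mathbb Z^d)$ is a profile.

*The second summand, for small radii.* A patch has $O(2^{in})$ blocks of level $i$. For $r\le1/4$, Lemma 5(a) gives
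$$\sum_j|B_j|_{7/2,r}\le Cr^{11/10}\sum_j\ell_j^{\,n-1/10}h_j^{-1/10}\le Cr^{11/10},$$
because $(n-1/10)/(4(d+1))\ge4.9/28>1/10$.

*The second summand, on $[1/4,2]$.* All the $B_j$ vanish beyond $3/2$, so only tameness on this interval remains. Fix a patch $j$ and a direction $u$. Let $Y$ be the sum of the elementary terms of either the active cells of one level $i$, or the vacancies (in which case $i=\kappa j$).

There are $O(h^{-n})$ terms. By Lemma 9(a), only $O(h^{1-n})$ of them have $|r-a_z|\le Ch$. Since $\eta^{d+1}=\ell_j^{d+1}h^{n+2}$, Lemma 5(b) gives
$$\|Y\|_{C^3}\le C\ell_j^{d+1},\qquad\|Y\|_{C^4}\le C\ell_j^{d+1}2^i .$$
Cells of a type other than $\tau_0$ lie in a boundary layer of bounded width in lattice units. By Lemma 9(a), at most $O(h^{2-n})$ cells in such a layer have $|r-a_z|\le Ch$. Also, $i\to\infty$ forces $j\to\infty$. Hence Lemma 5(c) gives, uniformly in $r$ and in $j\ge i/\kappa$,
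$$\ell_j^{-(d+1)}Y'''(r)=\frac2r\,h^{n-1}\sum_zH'''\Big(\frac{r-1}h-\langle u,z\rangle\Big)+o(1),\qquad i\to\infty .$$
Here $H$ belongs to a single type, and $z$ runs over $2\mathbb Z^n\cap[-2^i,2^i]^n$ or over the initial vacancies.

The function $H'''$ is continuous, has compact support and has integral zero. By Lemma 9(b), applied along arbitrary sequences of values of $r$ and $j$, the right-hand side tends to zero uniformly. Thus $\|Y'''\|_\infty\le\epsilon_i\ell_j^{d+1}$, where $\epsilon_i\to0$.

Finally, $\sum_{j\ge i/\kappa}\ell_j^{d+1}\le C2^{-i/4}$. So $\sum_jB_j$ converges in $C^3$, and the modulus of continuity of its third derivative is at most
$$C\sum_{i\ge1}2^{-i/4}\min(\epsilon_i,2^it)=o(t^{1/4}).\qquad∎$$

### 3.4 Moving the vacancies

Consider the elementary terms of the vacancies of patch $j$, so that $h=h_j$. Since $w_1^j=0$, the terms with $u=w^j$ do not change when a vacancy is moved. For $u=v^j$ put $\psi_z=T_{z+\mathbf e_1}-T_z$. By Lemma 4, a move from $z$ to $z+\mathbf e_1$ adds exactly $\psi_z$ to $W(\Gamma,\mathbb Z^d)$, and the reverse move subtracts it. The effects of different moves add up.

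We allow forward moves from points of $8\mathbb Z^n$ and backward moves from points of $8\mathbb Z^n+4\mathbf e_1$. Thus, for $z\in8\mathbb Z^n$ with $\|z\|_\infty\le N_j/4$, the terms $+\psi_z$ and $-\psi_{z+3\mathbf e_1}$ can all be selected independently.

By Lemma 5(a), $\psi_z(r)=0$ unless $|r-a_z|\le Ch$. By parts (b) and (c),
$$\psi_z(a_z+ht)=\frac{2\eta^{d+1}}{a_z}\,\Psi_z(t).\tag{5}$$
The functions $\Psi_z$ are supported in a fixed interval and bounded in $C^4$. As $j\to\infty$ they converge, uniformly in $z$ and $t$, to
$$\Psi(t)=H(t-v_1)-H(t),\qquad H(t)=-\int_{[-1/2,1/2]^n}\chi\,\mathbb I_{\{\langle v,y\rangle>t\}}\,dy .$$

Note that $\int\Psi=-v_1\int\chi\ne0$. We can therefore choose $L\in C_c^\infty(\mathbb R)$ such that $k=L*\Psi$ has integral 1 and vanishing moments of orders 1, 2 and 3. This amounts to solving a triangular system for the moments of $L$. Put
$$k_j=h_j^{-1}k(\cdot/h_j),\qquad\|f\|_{(j)}=h_j^{-13/4}\|f\|_\infty,\qquad[f]_{(j)}=h_j^{1/4}[f''']_{1/2}.$$
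Taylor's formula gives a constant $C_1$, depending only on $k$ and hence not on $\kappa$, such that
$$\|f-f*k_j\|_{(j)}+[f-f*k_j]_{(j)}\le C_1[f]_{(j)}.\tag{6}$$

**Lemma 7.** *There are $\rho\in(0,1/10]$ and $c_1>0$ such that the following holds for every $\epsilon>0$ and all sufficiently large $j$. Let $f$ be continuous and supported in $[1-2\rho,1+2\rho]$, with $\|f\|_{(j)}\le c_1$. Then some selection of moves in patch $j$ has a total effect $\Sigma$ that is supported within $Ch_j$ of the support of $f$ and satisfies*
$$\|\Sigma-f*k_j\|_{(j)}+[\Sigma-f*k_j]_{(j)}\le\epsilon .$$

*Proof.* Rescale functions by $\tilde f(t)=h^{-13/4}f(1+ht)$. Then $\|f\|_{(j)}=\|\tilde f\|_\infty$ and $[f]_{(j)}=[\tilde f''']_{1/2}$. The function $f*k_j$ becomes $b*\Psi$, where $b=\tilde f*L$. By (5) and the identity $\ell_j^{d+1}=h^{1/4}$,
$$\tilde\psi_z(t)=m_z\Psi_z(t-t_z),\qquad t_z=\langle v^j,z\rangle,\quad m_z=2h^{n-1}/a_z\in[h^{n-1},3h^{n-1}].$$
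We call $m_z$ the weight of the move.

Lemma 9(b) provides $\rho,c_2>0$ with the following property. For fixed $\Delta\in(0,1)$ and large $j$, let $J\subset[-3\rho/h,3\rho/h]$ be any interval of length $\Delta$. Then the available moves of each sign with $t_z\in J$ have total weight at least $c_2\Delta$. Take $c_1=c_2/\|L\|_1$, so that $|b|\le c_2$.

Partition the line into intervals $J$ of length $\Delta$. In each, select moves with the sign of $\int_Jb$ and with total weight between $|\int_Jb|-3h^{n-1}$ and $|\int_Jb|$. No move is selected where $b$ vanishes, which gives the claim on supports. Both $\tilde\Sigma$ and $b*\Psi$ are bounded in $C^4$, independently of $\Delta$, $j$ and $f$. As $\Psi$ is Lipschitz with compact support,
$$\|\tilde\Sigma-b*\Psi\|_\infty\le C\Big(\Delta+\frac{h^{n-1}}\Delta+\sup_z\|\Psi_z-\Psi\|_\infty\Big).$$
Take $\Delta$ small, then $j$ large, and apply (2). ∎

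*Proof of Proposition 1.* Fix $\kappa\ge4(d+1)$ with $2^{\kappa/4}\ge2(C_1+1)$, and put
$$\epsilon=\frac{c_12^{-13\kappa/4}}{2(C_1+1)} .$$
Next fix $j_0$ so large that Lemmas 5 and 6 hold, Lemma 7 applies to all $j\ge j_0$, and $\sum_{j\ge j_0}h_j$ is as small as needed below. This determines $\gamma$.

Given $g$, let $p_{j_0}=g*k_{j_0}$ and $p_j=g*k_j-g*k_{j-1}$ for $j>j_0$. Then $\sum_jp_j=g$ uniformly. The standard bounds
$$\|g-g*k_j\|_\infty\le Ch_j^{13/4}\|g\|_{C^\alpha},\qquad[(g*k_j)''']_{1/2}\le Ch_j^{-1/4}\|g\|_{C^\alpha}$$
show that $\|p_j\|_{(j)}+[p_j]_{(j)}\le C(\kappa,j_0)\|g\|_{C^\alpha}$. Choose $\varepsilon_0$ so that this is at most $\epsilon/2$.

Start with $f_{j_0}=p_{j_0}$. Given $f_j$, obtain $\Sigma_j$ from Lemma 7 and put
$$f_{j+1}=f_j-\Sigma_j+p_{j+1}.$$
All supports stay within $C\sum_{j\ge j_0}h_j\le\rho$ of $I$. We check by induction that
$$\|f_j\|_{(j)}\le c_1,\qquad[f_j]_{(j)}\le\epsilon,$$
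so that the procedure can continue. These bounds hold for $j_0$. If they hold for $j$, then (6) and Lemma 7 bound both $\|f_j-\Sigma_j\|_{(j)}$ and $[f_j-\Sigma_j]_{(j)}$ by $(C_1+1)\epsilon$. Changing the index from $(j)$ to $(j+1)$ multiplies the first quantity by $2^{13\kappa/4}$ and the second by $2^{-\kappa/4}$. They become at most $c_1/2$ and $\epsilon/2$. Adding $p_{j+1}$ completes the induction.

In particular $f_j\to0$ uniformly, and so $\sum_j\Sigma_j=\sum_jp_j=g$. Make all the selected moves. By Lemma 4, the resulting set satisfies $W(\Gamma,\mathbb Z^d)=\gamma+g$. ∎

## 4. Main results

### 4.1 Countable sets with a prescribed volume function

Proposition 1 allows only small corrections. To use it, we first make the error small by averaging over dilations.

**Theorem 1.** *Let $d\ge6$ and $0<\beta\le1$. There is $\varepsilon=\varepsilon(d,\beta)>0$ such that, whenever $\theta>0$ and $\limsup_{r\to0}|g|_{13/4,r}\le\varepsilon$, some countable compact set $S\subset\mathbb R^d$ satisfies*
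$$V_S(r)=\theta r^\beta\big(1+g(r)\big)\quad\text{for all sufficiently small }r>0 .$$

*Proof.* *Step 1: corrections at every scale.* Let $M$ be the mesh of Lemma 3(b). It agrees with $2^{-i}\mathbb Z^d$ in $K_i\setminus B(K_{i+1},3\sqrt d\,2^{-i})$. For $i\ge i_0$, with $i_0$ large, this region contains a cube with side of order $2^{-i\beta/d}$. Hence, for a fixed small $c>0$, it contains $n_i=\lceil c2^{i(d-\beta)}\rceil$ disjoint balls of radius $2R_12^{-i}$ centred at lattice points.

In each such ball, with centre $x$, replace the lattice by $x+2^{-i}\Gamma_i$, where $\Gamma_i$ is given by Proposition 1 for a function $g_i$. The resulting set $S$ is countable. It is compact because the balls accumulate only at $0\in M$. By (L),
$$V_S(r)=V_M(r)+\sum_{i\ge i_0}n_i2^{-id}(\gamma+g_i)(2^ir).$$

Let $V_0$ be this function when all $g_i=0$. By Lemmas 1 and 3(b), $r^{-\beta}V_0(r)$ is asymptotically periodic. Let $G$ be the corresponding periodic function. Every point of $K_i$ is within $C2^{-i}$ of $S$, so $V_0(C2^{-i})\ge2^{-i\beta}$ and $\inf G>0$.

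Fix a smooth function $\zeta\ge0$ supported in $I$ and not identically zero, and put $Z(r)=\sum_{i\in\mathbb Z}\zeta(2^ir)$. Given $\lambda\in[1,2]$ and a function $\xi$, take
$$g_i(t)=\frac{2^{i(d-\beta)}}{n_i}\,t^\beta\zeta(t)\,\xi(\lambda2^{-i}t).$$
There is $\varepsilon_1>0$ such that Proposition 1 applies to all these functions whenever $\sup_{r>0}|\xi|_{\alpha,r}\le\varepsilon_1$. The dilated set $\lambda S$ then satisfies, for small $r$,
$$V_{\lambda S}(r)=\lambda^dV_0(r/\lambda)+r^\beta\lambda^{d-\beta}Z(r/\lambda)\,\xi(r).\tag{7}$$

*Step 2: averaging.* Let $\lambda_1,\dots,\lambda_N$ be the quantiles of orders $1/N,\dots,N/N$ of the probability density on $[1,2]$ proportional to $\lambda^{\beta-d-1}$. Put
$$G_N(r)=\frac1N\sum_{l=1}^N\lambda_l^{d-\beta}G(r/\lambda_l),\qquad Z_N(r)=\frac1N\sum_{l=1}^N\lambda_l^{d-\beta}Z(r/\lambda_l).$$
Since $G$ and $Z$ are tame and invariant under $r\mapsto2r$, these Riemann sums converge in the norm $\sup_r|\cdot|_{\alpha,r}$. Their limits are positive multiples of $\int_1^2G(r/\lambda)\,d\lambda/\lambda$ and $\int_1^2Z(r/\lambda)\,d\lambda/\lambda$. They are therefore positive constants, say $\bar G$ and $\bar Z$.

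Place the $N$ sets of Step 1, built with $\lambda_1,\dots,\lambda_N$ and the same $\xi$, far apart. By (7), the volume function of their union is, for small $r$,
$$Nr^\beta\big(G_N(r)+\mathcal R_N(r)+Z_N(r)\xi(r)\big).\tag{8}$$
Here $\mathcal R_N$ does not depend on $\xi$, and $|\mathcal R_N|_{\alpha,r}\to0$ as $r\to0$.

*Step 3: the choice of $\xi$.* Take $N$ so large that $G_N$ and $Z_N$ are within $\varepsilon$ of their limits. Dilating a set by $\Lambda$ multiplies $\theta$ by $\Lambda^{d-\beta}$ and preserves the hypothesis on $g$. So we may assume $\theta=N\bar G$. Then (8) is the required function if, near zero,
$$\xi=\frac{\bar G(1+g)-G_N-\mathcal R_N}{Z_N}.$$
This function satisfies $|\xi|_{\alpha,r}\le C\varepsilon$ for small $r$, with $C$ independent of $N$ and of small $\varepsilon$. Multiply it by a fixed smooth cutoff, rescaled to a sufficiently small neighbourhood of zero. Then $\sup_{r>0}|\xi|_{\alpha,r}\le C'\varepsilon$, and it suffices to take $\varepsilon\le\varepsilon_1/C'$. ∎

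### 4.2 Results on polynomial volume

The next result identifies the sets that fall short of polynomial volume by only countably many points. No regularity of $K$, or of its volume function, is assumed.

**Theorem 2.** *Let $K\subset\mathbb R^d$ be a non-empty compact set, $d\ge6$, with upper outer Minkowski content*
$$\mathcal M(K)=\limsup_{r\to0}\frac{V_K(r)-\mu(K)}r .$$

*(a) There is a countable set $A$ such that $K\cup A$ is compact and has polynomial volume if and only if $\mathcal M(K)<\infty$.*

*(b) There is a constant $C_d$ such that, if $\theta_1>C_d\mathcal M(K)$ and $\theta_2,\dots,\theta_d\in\mathbb R$, then $A$ can be chosen with*
$$V_{K\cup A}(r)=\mu(K)+\theta_1r+\dots+\theta_dr^d\quad\text{near zero}.$$

*Proof.* If $A$ is as in (a), then
$$V_K(r)-\mu(K)\le V_{K\cup A}(r)-V_{K\cup A}(0)=O(r).$$
This gives necessity, and it remains to prove (b).

Let $p$ be the given polynomial and $M$ the mesh of the constant sequence $K_i=K$. Then $M\supset K$ and $M\setminus K$ is countable. By Lemma 3(a),
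$$p(r)-V_M(r)=\theta_1r\big(1+g(r)\big),\qquad\limsup_{r\to0}|g|_{\alpha,r}\le C\mathcal M(K)/\theta_1 .$$
If $C_d$ is large, Theorem 1 with $\beta=1$ gives a countable compact set $S$ with $V_S=p-V_M$ near zero. Translate $S$ away from $M$ and take $A=(M\setminus K)\cup S$. ∎

We can now answer the question in the Introduction.

**Theorem 3.** *Let $5\le m\le d-1$ be integers, and let $p(r)=\theta_{d-m}r^{d-m}+\dots+\theta_dr^d$ with $\theta_{d-m}>0$.*

*(a) There is a countable compact set $S\subset\mathbb R^d$ with $V_S=p$ near zero.*

*(b) For every $s\in[0,m]$ there is a totally disconnected compact set $S\subset\mathbb R^d$ with $V_S=p$ near zero, $\dim(S)=m$ and $\dim_H(S)=s$.*

*Proof.* Suppose first that $d=m+1$. For (a), let $K$ be a point. For (b), let $K\subset\mathbb R^m\times\{0\}$ be a totally disconnected compact set of Hausdorff dimension $s$ and zero $m$-dimensional measure. A self-similar Cantor set will do if $0<s<m$. If $s=m$, take a point together with a sequence of disjoint Cantor sets shrinking to it, with dimensions increasing to $m$.

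In all cases $V_K(r)$ is at most $2r$ times the $m$-dimensional volume of the $r$-neighbourhood of $K$ in $\mathbb R^m$. So $\mathcal M(K)=0$, and Theorem 2(b) applies to $p$. Adding countably many points preserves both the Hausdorff dimension and the total disconnectedness of $K$.

Now let $d>m+1$. If $S\subset\mathbb R^{m+1}$ has volume function $V$, its volume function as a subset of $\mathbb R^d$ is
$$\int_{\{y\in\mathbb R^{d-m-1}:\,\|y\|\le r\}}V\big((r^2-\|y\|^2)^{1/2}\big)\,dy .$$
This transformation sends $r^i$ to a positive multiple of $r^{i+d-m-1}$. Hence $p$ is the image of a polynomial covered by the first case. ∎

**Remark 1.** The range of $s$ is the largest possible, since $\dim_H(S)\le\dim(S)$. By Weyl's formula, part (a) applies to the volume function of any smooth compact submanifold of dimension $5\le m\le d-1$. For instance, some countable compact subset of $\mathbb R^6$ has, for small $r$, the volume function $\frac{\pi^3}6\big((1+r)^6-(1-r)^6\big)$ of the unit sphere.

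**Remark 2.** Some restriction on $d$ is needed, because no countably infinite compact set $S\subset\mathbb R^2$ has polynomial volume. Indeed, $V_S(r)=\int_0^rt\sum_{x\in S}a_x(t)\,dt$, where $a_x(t)$ is the angular measure of the part of $\partial B(x,t)$ in the Voronoi cell of $x$. Each $a_x$ is non-increasing. If $x$ is isolated, at distance $2t_0$ from the rest of $S$, then $a_x(t_0)-a_x(t)\ge2\arccos(t_0/t)$ for $t>t_0$. So $\sum_xa_x$ is not Lipschitz at $t_0$, and $t_0$ can be taken arbitrarily small.

### 4.3 Consequences for dimension estimation

Let $\aleph_n$ be an iid sample of size $n$ from a distribution $P$ with support $S$, and let $\mathbb P_n$ be the empirical measure. Let $N_{\rm sep}(r)$ be the largest size of an $r$-separated subset of $\aleph_n$, and $\hat p_n(r)$ the proportion of pairs of observations at distance less than $r$. Cholaquidis, Cuevas and Pateiro-López (2024) consider the estimators
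$$\widehat\dim_{\rm vol}=d-\frac{\log V_{\aleph_n}(r_n)}{\log r_n},\qquad\widehat\dim_{\rm cap}=-\frac{\log N_{\rm sep}(r_n)}{\log r_n},$$
$$\widehat\dim_{\rm cd}=\frac{\log\hat p_n(r_n)}{\log r_n},\qquad\widehat\dim_{\rm pw}(x)=\frac{\log\mathbb P_n(B(x,r_n))}{\log r_n}.$$
Take $r_n=(\log n/n)^{1/d'}$ with $d'>d$. Their Theorem 2 shows that the first two converge almost surely to $m$ if (1) holds and $P$ is *standard*, meaning that $P(B(x,r))\ge cr^d$ for all $x\in S$ and small $r$. These two assumptions do not bring the four estimators into agreement.

**Corollary 1.** *For $m$, $d$ and $p$ as in Theorem 3, there is a standard distribution $P$ whose support is countable and has volume function $p$ near zero. Almost surely, $\widehat\dim_{\rm vol}$ and $\widehat\dim_{\rm cap}$ converge to $m$, while $\widehat\dim_{\rm cd}$ and the $0.9$ quantile of the values of $\widehat\dim_{\rm pw}$ at the observations converge to $0$.*

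*Proof.* Take $S$ from Theorem 3(a). As $V_S(r)=O(r^{d-m})$, a maximal $2^{-i}$-separated subset of $S$ has $O(2^{im})$ points. Let $P_i$ be the uniform distribution on such a subset, and put $P=\sum_{i\ge1}2^{-i}P_i$. For $x\in S$,
$$P(B(x,2^{-i}))\ge c2^{-i(m+1)}\ge c2^{-id}.$$
So $P$ is standard with support $S$, and the cited theorem gives the first two limits.

Finitely many atoms carry more than $0.95$ of the mass of $P$. By the strong law, their empirical masses stay bounded away from zero, and so does $\hat p_n(r_n)$. This gives the last two limits. ∎

## 5. Conclusions

Polynomial volume makes the Minkowski dimension an integer $m$. For $5\le m\le d-1$ it places no restriction on the Hausdorff dimension beyond $\dim_H(S)\le m$, and none on the coefficients beyond positivity of the first. Even exact knowledge of the volume function near zero cannot distinguish a smooth manifold from a countable set. Reading $m$ as the dimension in the Manifold Hypothesis therefore requires further assumptions.

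Our results do not cover $1\le m\le4$, and we do not know whether countably infinite examples exist in $\mathbb R^3$, $\mathbb R^4$ or $\mathbb R^5$. The threshold comes from the method. Two balls that first touch at radius $r_0$ overlap in a volume of order $(r-r_0)^{(d+1)/2}$, while our shrinking patches correct only errors with more than three derivatives. This requires $d\ge6$. We have also made no attempt to bound from below the length of the interval on which $V_S$ is prescribed.

## 6. Two auxiliary results

**Lemma 8.** *Let $d\ge6$, let $P\subset\mathbb R^d$ be an intersection of at most $N\ge1$ closed half-spaces, and let $x\in\mathbb R^d$. Then*
$$\big|\mu(P\cap B(x,\cdot))\big|_{7/2,r}\le CN^4r^d\quad\text{for all }r>0,$$
*where $C$ depends only on $d$.*

*Proof.* By translation and scaling, take $x=0$ and $r=1$. For a full-dimensional polyhedron $P\subset\mathbb R^q$ with at most $N$ facets, let $U_P(u)$ be the volume of $P\cap\{\|y\|^2<u\}$, for $u\in\mathbb R$. The divergence theorem for the field $y$ gives
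$$2u\,U_P'(u)=q\,U_P(u)-\sum_Fa_F\,U_F(u-a_F^2),\qquad u>0.\tag{9}$$
Here $F$ runs over the facets, $a_F$ is the signed distance from the origin to the hyperplane of $F$, and $U_F$ is computed in that hyperplane with origin at the foot of the perpendicular.

We claim that, on $(0,\infty)$,
$$|U_P^{(i)}(u)|\le CN^iu^{q/2-i},\qquad0\le i\le(q+1)/2.\tag{10}$$
This is clear for $i=0$. Assume it for all orders below $i$, in all dimensions. Since $i-1\le(q-1)/2$, the derivatives of $U_F$ of order less than $i-1$ tend to zero at the origin, and the one of order $i-1$ is bounded there. So $U_F$ is locally $C^{i-1}$ on the whole line. Only facets with $a_F^2<u$ contribute to (9), whence
$$|a_FU_F^{(l)}(u-a_F^2)|\le CN^lu^{q/2-l},\qquad l\le i-1 .$$
Differentiating (9) $i-1$ times proves (10).

For $q=d\ge6$, the facets have dimension at least 5, so (10) applies to them up to order 3. Thus $U_F$, $U_F'$ and $U_F''$ vanish at the origin, and $|U_F'''(u)|\le CN^3u^{-1/2}$ on $(0,4]$. Therefore $\|U_F\|_{C^{5/2}(-\infty,4]}\le CN^3$. Now (9) and (10) give $\|U_P\|_{C^{7/2}[1,4]}\le CN^4$, and the substitution $u=t^2$ finishes the proof. ∎

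**Lemma 9.** *Let $u^l\to u$ in $\mathbb R^n$, where $u_2,u_3$ are linearly independent over $\mathbb Q$.*

*(a) Fix $b>0$. For large $l$, the number of $z\in\mathbb Z^n$ with $\|z\|_\infty\le N+b$ and $\langle u^l,z\rangle$ in a given unit interval is $O(N^{n-1})$, uniformly in the interval. Of these, $O(N^{n-2})$ satisfy $\|z\|_\infty\ge N-b$.*

*(b) Let $N_l\to\infty$ and $t_l\in\mathbb R$. Let $\pi_l$ be the measure that puts mass $N_l^{1-n}$ at $\langle u^l,z\rangle-t_l$ for each $z\in\mathbb Z^n$ with $\|z\|_\infty\le N_l$. Every subsequence of $(\pi_l)$ has a further subsequence converging vaguely to a multiple of Lebesgue measure. Moreover, there is $c_0=c_0(u)>0$ such that this multiple is at least $c_0$ if $|t_l|\le c_0N_l$ for all $l$.*

*Proof.* (a) Fixing all coordinates except $z_2$, or all except $z_3$, leaves $O(1)$ possibilities for the remaining one. This gives the first bound. In the second case, some coordinate has only $O(1)$ possible values, and we solve for whichever of $z_2,z_3$ is a different coordinate.

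(b) By (a), the measures are locally uniformly bounded, so vague limits exist along subsequences. Translating the cube of indices by $\mathbf e_2$ or $\mathbf e_3$ changes $\pi_l$ by $O(1/N_l)$ on bounded intervals, again by (a). Every limit is thus invariant under the dense group $u_2\mathbb Z+u_3\mathbb Z$, and so is a multiple of Lebesgue measure.

Finally, suppose that $|t_l|\le cN_l$ and $|z_i|\le cN_l$ for all $i\ne2$, with $c$ small. Then some integer $z_2$ with $|z_2|\le N_l$ satisfies $|\langle u^l,z\rangle-t_l|\le|u_2|$. Hence $\pi_l([-|u_2|,|u_2|])$ is bounded below by a positive constant. ∎
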